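# The number of support vectors in linearly constrained reconstruction by Gaussians

Claude

*Autonomous unpublished manuscript*

This paper determines how many support vectors occur when a function from the unit ball of the native space of the Gaussian is reconstructed, with minimal norm and tolerance $\eta$, from $N$ random data sites in a bounded domain of $\mathbb R^d$. For a wide range of $N$, the worst case has the exact order $k^d(\log N/\log k)^{d-1}$. For the standard problem one has $k^d=\eta^{-4}$ in every dimension. If a free constant is added to the approximant, $k$ drops to $\log(1/\eta)/\log\log(1/\eta)$, and $k^d$ then is the complexity of best approximation with free knots. The upper bounds rest on an estimate of the power function along zero sets of analytic functions. The lower bounds, and all results in one variable, need no randomness.

**Keywords:** positive definite radial basis functions, support vector regression, sparsity, power function, zeros of entire functions, free knots.

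**Mathematics subject classifications (2020):** 41A25, 41A29, 41A30, 41A63, 32A60, 65D12, 68Q32.

## 1. Introduction

This paper is about the complexity of the function $s$ of least native space norm that satisfies

$$|f(x)-s(x)|\le\eta\qquad(x\in X)\tag{1}$$

on a large set $X\subset\mathbb R^d$ of $N$ points. The solution is a combination of kernel translates centered at some of these points, the *support vectors*. Schaback and Werner [12] name the relation between complexity and $\eta$ as their central topic, and their algorithms rely on the number of support vectors being small. In their first experiment about 35 out of up to 10000 random points suffice. But they have no bound below $N$ for the solution of (1).

We settle this question for the Gaussian kernel. Take $N$ random points in a bounded domain, and the worst function $f$ with $\|f\|_K\le1$. Then the expected number of support vectors has the exact order

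$$k^d\Big(\frac{\log N}{\log k}\Big)^{d-1}\tag{2}$$

for all $N$ between a fixed power of $k$ and $\exp(k^2)$. The parameter $k$ is one of

$$k_0:=\eta^{-4/d},\qquad k_1:=\frac{\log(1/\eta)}{\log\log(1/\eta)}.\tag{3}$$

The first applies to (1). The second applies if an unpenalized constant, the *offset*, is added to $s$. The offset is often regarded as dispensable for this kernel [17], but it turns the dependence on $1/\eta$ from polynomial into polylogarithmic. With it, the quadratic program attains the worst-case complexity $k_1^d$ of nonlinear approximation with free knots, up to the second factor in (2).

The exponent 4 has a simple explanation. A function of norm $1/\eta$ can stay close to 1 on a ball of volume about $\eta^{-2}$, hence of radius $\varrho\approx\eta^{-2/d}$. On such a ball it behaves like a polynomial of degree $\varrho^2$, which has about $\varrho^{2d}\approx\eta^{-4}$ coefficients.

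The closest earlier results are those of Steinwart [13, 14] and Steinwart and Christmann [15]. They concern the limiting *fraction* of support vectors and give no growth rate when this fraction vanishes. In high dimensions all points can be support vectors [1, 7]. For other univariate extremal problems with Gaussians, the support has been bounded by counting zeros of an entire function [5, 11]. We start from the same idea. In several variables, however, zero sets are hypersurfaces, and the task is to find out how many data sites they can pass through.

The upper bounds below hold for all $N$. For $N>\exp(k^2)$ and $d\ge2$ a gap of at most a factor $(\log\log N)^{d-1}$ remains between them and the lower bounds. All statements concern exact solutions of the quadratic programs.

## 2. Kernels

Except in theorem 4, the kernel is $K(x,y)=e^{-|x-y|^2/2}$. Its native space $\mathcal K$ consists [16] of the functions

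$$g(x)=e^{-|x|^2/2}\sum_{\gamma\in\mathbb N_0^d}a_\gamma x^\gamma\quad\text{with}\quad\|g\|_K^2=\sum_\gamma\gamma!\,a_\gamma^2<\infty.\tag{4}$$

These functions are entire. The Cauchy–Schwarz inequality and the Fourier description of the norm [19] give

$$|g(z)|\le\|g\|_K\,e^{|\operatorname{Im}z|^2}\quad(z\in\mathbb C^d),\qquad\int_{\mathbb R^d}g^2\le(2\pi)^{d/2}\|g\|_K^2.\tag{5}$$

For radial functions, with $\tau=|x|^2/2$, formula (4) reads

$$\Big\|e^{-\tau}\sum_l c_l\frac{\tau^l}{l!}\Big\|_K^2=\sum_\gamma c_{|\gamma|}^2\prod_{j=1}^db_{\gamma_j},\qquad b_l:=\binom{2l}{l}4^{-l}.\tag{6}$$

Here $b_l\le(l+1)^{-1/2}$ and $\sum_l b_lt^l=(1-t)^{-1/2}$. For a signed measure $\nu$ of total variation $|\nu|$ we put $K\nu:=\int K(\cdot,y)\,d\nu(y)$. Then $(g,K\nu)_K=\int g\,d\nu$ and $\|K\nu\|_K\le|\nu|$.

The data lie in a compact set $\Omega$ with interior points. Let $B_t$ be the closed ball of radius $t$ about the origin of $\mathbb R^d$. After a shift we have

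$$B_{2a}\subseteq\Omega\subseteq B_A,\qquad0<a\le1\le A.$$

Other widths of the Gaussian are covered by rescaling $\Omega$. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$ and may change from line to line. We always assume $0<\eta\le\eta_0$ with a sufficiently small $\eta_0=\eta_0(\Omega)$, and we write $R:=1/\eta$.

## 3. Optimization problems

Let $f\in\mathcal K$ with $\|f\|_K\le1$ and a finite set $X\subset\Omega$ be given. The *restricted problem* of [12] is

$$\text{minimize }\|s\|_K\quad\text{subject to}\quad s\in\mathcal K,\quad|f-s|\le\eta\text{ on }X,\tag{P$_0$}$$

and its version with offset is

$$\text{minimize }\|s\|_K\quad\text{subject to}\quad(s,b)\in\mathcal K\times\mathbb R,\quad|f-s-b|\le\eta\text{ on }X.\tag{P$_1$}$$

In $(\mathrm P_0)$ we set $b:=0$. In both cases the optimal $s$ is unique. By the Kuhn–Tucker theorem, $s=K\alpha$ with a unique measure $\alpha=\sum_{x\in X}\alpha_x\delta_x$, and

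$$f(x)-s(x)-b=\eta\operatorname{sign}\alpha_x\quad\text{if }\alpha_x\ne0,\qquad\sum_x\alpha_x=0\quad\text{for }(\mathrm P_1).\tag{7}$$

This implies $(s,f-s)_K=\eta|\alpha|\ge0$, and therefore

$$\|s\|_K^2+\|f-s\|_K^2\le1.\tag{8}$$

We denote the number of nonzero coefficients in the solution of $(\mathrm P_i)$ by $\operatorname{sv}_i(f,X,\eta)$.

We call $X=\{x_1,\dots,x_N\}$ with $N\ge2$ *scattered with density bound* $\Lambda\ge1$ if the $x_j$ are independent random points with Lebesgue densities bounded by $\Lambda$. They need not have the same distribution.

## 4. Zeros among scattered points

By (7), the support vectors lie on two level sets of $f-s$. We therefore study zeros of holomorphic functions.

Let $\Delta_r\subset\mathbb C^d$ be the closed polydisc of radius $r$ about the origin. For integers $8\le r\le k$, let $\mathcal F(r,k)$ consist of all $F$ that are holomorphic near $\Delta_r$ and satisfy

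$$|F|\le1\text{ on }\Delta_r,\qquad|F(x_0)|\ge r^{-k}\text{ for some }x_0\in B_{1/2}.$$

The first two lemmas are of the well-known Cartan–Remez type, cf. [3]. We prove them because the dependence on $r$ matters.

**Lemma 1.** Let $\phi$ be holomorphic in the unit disc with $|\phi|\le1$ and $|\phi(0)|\ge\theta^\kappa$, where $0<\theta\le1/4$. For $0<\epsilon\le1$ we have $|\phi(t)|\ge\theta^{3\kappa}\epsilon^{2\kappa}$ for all $t\in[-\theta,\theta]$ outside a set of length at most $8\epsilon$.

*Proof.* Let $t_1,\dots,t_p$ be the zeros in $|t|<\sqrt\theta$, and write $\phi=\phi_1\phi_2$, where $\phi_1$ is their Blaschke product. Then $|\phi_2|\le1$. Thus $\theta^\kappa\le|\phi_1(0)|\le\theta^{p/2}$, and $p\le2\kappa$.

Harnack's inequality for $-\log|\phi_2|$ on $|t|<\sqrt\theta$ gives $|\phi_2(t)|\ge|\phi_2(0)|^3\ge\theta^{3\kappa}$ for $|t|\le\theta$. Furthermore $|\phi_1(t)|\ge\prod_j(|t-t_j|/2)$. By Pólya's theorem [10], the real $t$ with $\prod_j|t-t_j|<(2\epsilon)^p$ form a set of length at most $8\epsilon$. □

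**Lemma 2.** Let $F\in\mathcal F(r,k)$ and $\lambda\ge0$, and let $\omega_d$ be the area of the unit sphere of $\mathbb R^d$. Then

$$\operatorname{vol}\big\{x\in B_{1/2}:\ |F(x)|<r^{-(10+4\lambda)k}\big\}\le4\omega_dr^{-\lambda}.$$

*Proof.* For a real unit vector $\omega$, apply lemma 1 to $\phi(t)=F(x_0+rt\omega/2)$ with $\theta=2/r$, $\kappa=2k$ and $\epsilon=r^{-\lambda-1}$. It shows that the set in question meets the segment from $x_0$ to $x_0+\omega$ in length at most $4r^{-\lambda}$. Now integrate in polar coordinates about $x_0$. □

We use an auxiliary kernel. Let $H_r$ be the Hardy space of power series $u=\sum u_\gamma z^\gamma$ with $\|u\|_r^2=\sum|u_\gamma|^2r^{2|\gamma|}<\infty$. This is the mean of $|u|^2$ over the torus of radius $r$. The reproducing kernel is

$$S_r(z,w)=\prod_{j=1}^d\big(1-z_j\bar w_j/r^2\big)^{-1},$$

and it is strictly positive definite. For finite $Z\subset B_{1/2}$, the power function $P_Z(x)$ is the distance in $H_r$ from $S_r(\cdot,x)$ to the span of the $S_r(\cdot,z)$, $z\in Z$.

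The next lemma is the main step. It says that kernel matrices on the zero set of $F$ degenerate as if this set were an algebraic hypersurface of degree $O(k)$, however singular it is. The use of a determinant is inspired by the method of Bombieri and Pila [2].

**Lemma 3.** Let $F\in\mathcal F(r,k)$, $L\in\mathbb N$ and $D:=2\cdot3^dkL^{d-1}$. For any zeros $z_1,\dots,z_D\in B_{1/2}$ of $F$ we have

$$\mathcal D:=\det\big(S_r(z_i,z_j)\big)_{i,j}\le\big(\tfrac43r^{-L}\big)^D.$$

*Proof.* Consider the $n\le L^d$ functions $v_\gamma:=z^\gamma F$ with $|\gamma|<L$ and the $D$ functions $w_j:=S_r(\cdot,z_j)$. Let $G_r$ and $G_1$ denote Gram determinants in $H_r$ and $H_1$. We bound $G_1(v,w)$ from both sides.

Put $\Pi:=\prod_{|\gamma|<L}r^{2|\gamma|}$. The $v_\gamma$ vanish at the $z_j$, so they are orthogonal to the $w_j$ in $H_r$. Since $\|v_\gamma\|_r\le r^{|\gamma|}$, Hadamard's inequality gives $G_r(v,w)\le\Pi\,\mathcal D$. The embedding $H_r\to H_1$ has the singular values $r^{-|\gamma|}$. It multiplies a Gram determinant of order $n+D$ by at most the product of the squares of the $n+D$ largest of these, which is at most $\Pi^{-1}r^{-2LD}$. Thus

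$$G_1(v,w)\le r^{-2LD}\,\mathcal D.\tag{9}$$

On the other hand, $G_1(v,w)=G_1(v)G_1(w')$, where $w_j'$ is the component of $w_j$ orthogonal in $H_1$ to all $v_\gamma$. Since the $v_\gamma$ vanish at the $z_i$, we have

$$\big(w_j',S_1(\cdot,z_i)\big)_1=w_j'(z_i)=w_j(z_i)=S_r(z_i,z_j).$$

The Cauchy–Schwarz inequality for determinants and $S_1(z_i,z_i)\le4/3$ yield

$$\mathcal D^2\le G_1(w')\det\big(S_1(z_i,z_j)\big)\le(4/3)^D\,G_1(w').\tag{10}$$

It remains to bound $G_1(v)$. Integrals now are means over the unit torus. Choose an orthonormal basis $p_1,\dots,p_n$ of the polynomials of degree less than $L$ in $H_1$ that diagonalizes the form $\int|F|^2p\bar q$. It arises from the monomials by a unitary matrix, so $\sum_i|p_i|^2=n$ on the torus. Jensen's inequality gives

$$\log G_1(v)=\sum_i\log\int|F|^2|p_i|^2\ge\sum_i\int|p_i|^2\log|F|^2=2n\int\log|F|.$$

The function $\log|F|\le0$ is subharmonic in each variable, and the Poisson kernel of the unit polydisc at $x_0$ is at least $3^{-d}$. Hence $\int\log|F|\ge3^d\log|F(x_0)|$, and

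$$G_1(v)\ge r^{-2\cdot3^dkn}\ge r^{-LD}.\tag{11}$$

Together, (9)–(11) give $r^{-LD}(3/4)^D\mathcal D^2\le r^{-2LD}\mathcal D$. □

**Theorem 1.** Let $X$ be scattered with density bound $\Lambda$. With probability at least $1-N^{-2}$, the following holds for all integers $8\le r\le k$ at once. Every $F\in\mathcal F(r,k)$ has at most

$$C\,k^d\Big(1+\frac{\log(\Lambda N)}{\log r}\Big)^{d-1}$$

zeros in $X\cap B_{1/2}$, where $C$ depends only on $d$. For $d=1$, every $F\in\mathcal F(r,k)$ has fewer than $6k$ distinct zeros in all of $B_{1/2}$.

*Proof.* For $d=1$ we have $D=6k$ for every $L$. Letting $L\to\infty$ in lemma 3 gives $\mathcal D=0$, which is impossible for distinct points.

In general, fix $r$ and $k$, and define

$$\lambda:=\frac{\log(4\omega_d\Lambda N^2)}{\log r},\qquad L:=\lceil2(11+4\lambda)k\rceil,\qquad D:=2\cdot3^dkL^{d-1}.$$

For finite $Y\subset B_{1/2}$ let

$$T(Y):=\{x\in B_{1/2}:\ P_Y(x)\le2r^{-L/2}\}.$$

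Note that this set does not depend on $F$.

Assume that some $F\in\mathcal F(r,k)$ vanishes on a set $Z\subseteq X\cap B_{1/2}$ of $3D$ points. Select $Y=\{z_1,\dots,z_D\}\subset Z$ greedily as in [4], letting each point maximize over $Z$ the power function of its predecessors. Then

$$\mathcal D=\prod_{j=1}^DP_{\{z_1,\dots,z_{j-1}\}}(z_j)^2\ge\max_{z\in Z}P_Y(z)^{2D},$$

and lemma 3 shows $Z\subseteq T(Y)$. Since $F$ vanishes on $Y$ and $\|F\|_r\le1$, we have $|F|\le P_Y$. Thus $|F|<r^{-(10+4\lambda)k}$ on $T(Y)$, and lemma 2 gives $\operatorname{vol}T(Y)\le1/(\Lambda N^2)$.

So there are $D$ data sites whose set $T(Y)$ has volume at most $1/(\Lambda N^2)$ and contains $2D$ further sites. We estimate the probability of this as in sample compression [6]. There are at most $N^{3D}$ choices of indices. For each choice, conditioning on the first $D$ sites gives probability at most $N^{-4D}$. The total is at most $N^{-D}\le N^{-6k}$, and the sum over all $r$ and $k$ is below $N^{-2}$. Outside this event, every $F$ has fewer than $3D$ zeros in $X\cap B_{1/2}$. □

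## 5. Upper bounds

We say that an entire function $F$ has *effective degree* $k$ if $k=r^2$ for an integer $r\ge8$ and a constant multiple of $F(2A\,\cdot)$ lies in $\mathcal F(r,k)$. Let $X\subset\Omega$ be scattered, and apply theorem 1 to $X/(2A)$. With probability at least $1-N^{-2}$, every function of effective degree $k$ then has at most $C\,U(k)$ zeros in $X$, where

$$U(k):=k^d\Big(1+\frac{\log(\Lambda N)}{\log k}\Big)^{d-1}.$$

For $d=1$ this is true for every $X\subseteq\Omega$.

**Lemma 4.** Let $F=u-\beta$ with $u\in\mathcal K$, $\|u\|_K\le R$ and a real constant $|\beta|\le R$.

(1) If $\max_{B_A}|F|\ge R^{-p}$ with $p\ge0$, then $F$ has an effective degree between $k_1$ and $C(p+1)k_1$.

(2) If $\beta=\pm1$, then $F$ has an effective degree between $k_0$ and $Ck_0$.

*Proof.* Let $\mu:=\max_{B_A}|F|$ and $k=r^2$. By (5), $|F(2Az)|\le2Re^{4A^2dk}$ on $\Delta_r$. For $k\ge C$ we have $e^{4A^2dk}\le k^{k/4}$. Since $r^k=k^{k/2}$, such a square $k$ is an effective degree as soon as

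$$k^{k/4}\ge2R/\mu.\tag{12}$$

This proves the first part, because $k_1\log k_1\ge\frac12\log R$.

For the second part, take $\varrho=CR^{2/d}\ge2A$ so large that $\operatorname{vol}B_\varrho>4(2\pi)^{d/2}R^2$. By (5) there is a point $y\in B_\varrho$ with $|u(y)|\le1/2$, hence $|F(y)|\ge1/2$. Write $y=-|y|\omega$ with a unit vector $\omega$, and put

$$\phi(t):=F(y+8\varrho t\omega)/M,\qquad M:=2Re^{64\varrho^2}.$$

Then $|\phi|\le1$ in the unit disc, and $|\phi(0)|\ge4^{-\kappa}$ with $\kappa\le C\varrho^2$. The real $t$ with $y+8\varrho t\omega\in B_A$ form a subinterval of $[-1/4,1/4]$ of length $A/(4\varrho)$. Lemma 1 with $\theta=1/4$ and $\epsilon=A/(64\varrho)$ therefore gives

$$\mu\ge4^{-3\kappa}\epsilon^{2\kappa}\ge\varrho^{-C\varrho^2}.$$

Thus (12) holds for all $k\ge C\varrho^2$, and $\varrho^2$ is a constant multiple of $k_0$. □

**Theorem 2.** Let $X\subset\Omega$ be scattered with density bound $\Lambda$. With probability at least $1-N^{-2}$ we have

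$$\operatorname{sv}_i(f,Z,\eta)\le C\,U(k_i),\qquad i=0,1,$$

simultaneously for all $\eta\le\eta_0$, all $f$ with $\|f\|_K\le1$ and all $Z\subseteq X$. For $d=1$ the bounds $\operatorname{sv}_0\le C\eta^{-4}$ and $\operatorname{sv}_1\le Ck_1$ hold for every finite subset of $\Omega$.

*Proof.* Put $u:=(f-s)/\eta$. Then $\|u\|_K\le R$ by (8). For $(\mathrm P_0)$ all active points are zeros of $u-1$ or $u+1$, and the second part of lemma 4 applies.

For $(\mathrm P_1)$ assume $\alpha\ne0$. By (7) there are support vectors $y_+$ and $y_-$ with coefficients of opposite signs, and $u(y_+)-u(y_-)=2$. All active points are zeros of $u-u(y_+)$ or of $u-u(y_-)$. Both functions attain the modulus 2 in $\Omega$, so the first part of lemma 4 applies with $p=0$. □

Without offset, the larger bound is needed only in special circumstances.

**Theorem 3.** On the event of theorem 2, and always for $d=1$, we have $\operatorname{sv}_0(f,Z,\eta)\le C\,U(k_1)$ in each of the following cases:

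- the solution has coefficients of both signs;
- $\eta$ is below a positive threshold that depends only on $f$ and $\Omega$.

*Proof.* The first case is treated like $(\mathrm P_1)$. So assume that all coefficients have one sign. Replacing $f$ by $-f$ if necessary, we have $\alpha\ge0$, and the support vectors are zeros of $F:=(f-s)/\eta-1$. From $1\ge\|s\|_K^2\ge e^{-2A^2}|\alpha|^2$ we get $|\alpha|\le e^{A^2}$. By lemma 4 it suffices to show that $\mu:=\max_{B_A}|F|\ge R^{-C}$ for small $\eta$.

The functions $K\nu$ with measures $\nu$ on $\Omega$ and $|\nu|\le e^{A^2}$ form a compact subset of $C(\Omega)$. If $f$ does not belong to it, then $\max_\Omega|f-s|\ge2\eta$ for small $\eta$, and $\mu\ge1$.

Otherwise $f=K\nu$ on $\Omega$, and everywhere by analyticity. With the first unit vector $e_1$ we then have

$$e^{t^2/2}F(te_1)=R\int e^{ty_1}e^{-|y|^2/2}\,d(\nu-\alpha)(y)-e^{t^2/2}.$$

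The coefficient of $t^{2j}$ has modulus at least

$$\frac1{2^jj!}-\frac{CRA^{2j}}{(2j)!}.$$

For $j=\lceil Ck_1\rceil$ the second term is at most half of the first, and the difference is at least $R^{-C}$. By Cauchy's estimate, $\max_{|t|=1}|F(te_1)|\ge R^{-C}$. The two-constants theorem, on the disc $|t|<A+2$ slit along $[-A,A]$, bounds this maximum by $\mu^\vartheta(CR)^{1-\vartheta}$ with $\vartheta=\vartheta(A)>0$. Hence $\mu\ge R^{-C}$. □

The argument for the problem with offset is not tied to Gaussians. The next result covers inverse multiquadrics, for instance.

**Theorem 4.** Let $K$ be a strictly positive definite kernel such that every $g$ in its native space extends holomorphically to a fixed complex neighborhood of $B_A$, with $|g|\le C\|g\|_K$ there. Let $X\subset\Omega$ be scattered with density bound $\Lambda$. With probability at least $1-CN^{-2}$,

$$\operatorname{sv}_1(f,X,\eta)\le C\log^d(1/\eta)\,\log^{d-1}(\Lambda N)$$

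for all $\eta\le\eta_0$ and $\|f\|_K\le1$. Here the constants also depend on $K$.

*Proof.* Cover $B_A$ by finitely many balls of a radius $t$, centered in $B_A$, such that the concentric closed polydiscs of radius $16t$ lie in the neighborhood. Let $F$ be one of the functions $u-u(y_\pm)$ from the proof of theorem 2. It is bounded by $CR$ on the neighborhood and has modulus 2 at a point of $\Omega$. Apply the two-constants theorem on the complex line through this point and the center of one of the balls. It shows that $|F|\ge R^{-C}$ somewhere in that ball. After mapping the ball to $B_{1/2}$, a multiple of $F$ thus lies in $\mathcal F(8,\lceil C\log R\rceil)$. Now apply theorem 1 to each ball. □

## 6. Lower bounds

The idea is to prescribe a residual that is extremely flat along a sphere. The coefficients of the solution then have to form a very accurate quadrature rule for a thin shell, and such a rule needs many nodes.

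**Lemma 5.** Let $i\in\{0,1\}$. There are an even integer $m\in[ck_i,k_i]$, a radius $\rho\in[c,a]$, a radial function $u\in\mathcal K$ with $\|u\|_K\le R/2$ and a constant $\beta$ such that $g:=u+\beta$ satisfies

$$|g(x)|\le1,\qquad1-g(x)\le\big(C\,\big||x|-\rho\big|\big)^m\qquad(x\in B_A).$$

For $i=0$ we have $\beta=0$. For $i=1$ we also have $1+g(x)\le(C|x|)^m$ on $B_A$.

*Proof.* For $i=0$ take $\rho:=a$, $t:=(|x|^2-a^2)/2$ and

$$g=u:=e^{-t}\sum_{j<m}\frac{t^j}{j!}=1-\int_0^t\frac{e^{-v}v^{m-1}}{(m-1)!}\,dv.$$

Since $m$ is even, $0\le1-g\le e^{|t|}|t|^m/m!$. This gives both inequalities when $m$ is large. With $\tau=|x|^2/2$ we have $u=e^{-\tau}\sum_{l<m}c_l\tau^l/l!$, where

$$c_l=e^{a^2/2}\sum_{j<m-l}\frac{(-a^2/2)^j}{j!},\qquad|c_l|\le e^{a^2}.$$

By (6), $\|u\|_K^2\le e^{2a^2}(2\sqrt m)^d$. This is at most $R^2/4$ for $m\le ck_0$.

For $i=1$ fix an integer $p\ge2$ with $A\sin(\pi/(2p))\le a$. Put $n:=p(2m+1)$ and

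$$E(x):=e^{-|x|^2/(2n)},\qquad\xi:=\frac{1-E}{1-e^{-A^2/(2n)}},\qquad\psi:=-T_p(1-2\xi),$$

with the Chebyshev polynomial $T_p$. For $n\ge A^2$ and $x\in B_A$ we have

$$\frac{|x|^2}{A^2}\le\xi(x)\le\min\Big\{1,\frac{2|x|^2}{A^2}\Big\},\qquad|\nabla\xi(x)|\le\frac4A.$$

So $\psi$ maps $B_A$ into $[-1,1]$, with a Lipschitz constant independent of $m$. It equals $-1$ at the origin. It equals $1$ on the sphere $\xi=\sin^2(\pi/(2p))$, whose radius $\rho$ lies in $[c,a]$.

Let $g:=Q_m(\psi)$ with the odd polynomial

$$Q_m(t):=\int_0^t(1-v^2)^m\,dv\Big/\int_0^1(1-v^2)^m\,dv.$$

The denominator is at least $1/(m+1)$, so $0\le1-Q_m(t)\le2^m(1-t)^{m+1}$ on $[-1,1]$. This gives all three inequalities.

Finally, $g$ is a polynomial of degree $n$ in $\xi$ that is bounded by 1 on $[0,1]$, so its coefficients are at most $C^n$. Hence $g=\beta+\sum_{j=1}^nc_jE^j$ with $\sum|c_j|\le(Cn)^n$. By (6),

$$\|E^j\|_K^2=\big(1-(1-j/n)^2\big)^{-d/2}\le n^{d/2}.$$

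Thus $u:=g-\beta$ satisfies $\|u\|_K\le m^{Cm}$, which is at most $R/2$ for $m\le ck_1$. □

The slow growth of the norm in the first case has a known univariate counterpart. Xu and Stein [20] found that the squared norm of the Gaussian interpolant to a constant on $m$ equispaced points grows like $\sqrt m$.

The next lemma is a variant of the standard duality argument for positive quadrature, cf. [9].

**Lemma 6.** Let $\Sigma\subseteq B_A$ be compact and a union of closed balls of radius $\delta$, and let $\nu$ be the uniform probability measure on $\Sigma$. Let $n\ge1$, and let every point of $\Sigma$ be within distance $h$ of the finite set $X$, where

$$8hn^2/\delta\le\big(\delta/(4An^2)\big)^d.$$

Then there is a probability measure on $X':=\{x\in X:\operatorname{dist}(x,\Sigma)\le h\}$ that agrees with $\nu$ on all polynomials of degree at most $n$.

*Proof.* Let $p$ have degree at most $n$, and put $M:=\max_\Sigma|p|$. Markov's inequality for balls [8] gives $|\nabla p|\le n^2M/\delta$ on $\Sigma$. By iteration, directional derivatives of order $j$ are at most $(n^2/\delta)^jM$ there.

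If $p\ge0$ on $X'$, Taylor's formula therefore gives $p\ge-\epsilon M$ on $\Sigma$, with $\epsilon:=2hn^2/\delta$. Furthermore, $|p|\ge M/2$ on some ball of radius $\delta/(4n^2)$ in $\Sigma$. Thus

$$\int p\,d\nu\ge\int|p|\,d\nu-2\epsilon M\ge\frac M2\Big(\frac\delta{4An^2}\Big)^d-2\epsilon M\ge0.$$

By the Farkas lemma, $\nu$ acts on these polynomials as a nonnegative combination of point evaluations on $X'$. □

**Theorem 5.** Let $i\in\{0,1\}$, $q:=7d+8$ and $0<h\le k_i^{-q}$. There is a radial function $f$ with $\|f\|_K\le1$ such that

$$\operatorname{sv}_i(f,X,\eta)\ge c\,k_i^d\left(\frac{\log(1/h)}{\log\big(k_i\log(1/h)\big)}\right)^{d-1}$$

for every finite $X\subset\Omega$ that comes within distance $h$ of each point of $B_{2a}$.

*Proof.* Take $m,\rho,u,g$ from lemma 5 and put $\delta:=h^{1/q}\le1/m$. By the choice of $\eta_0$, we may assume that $m$ is large and $\delta$ is small. Let $\nu_\pm$ be the uniform probability measures on

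$$\Sigma_+:=\big\{x:\ \big||x|-\rho\big|\le\delta\big\},\qquad\Sigma_-:=B_\delta.$$

Put $\nu:=\nu_+/4$ for $i=0$ and $\nu:=(\nu_+-\nu_-)/4$ for $i=1$. Then

$$f:=\eta u+K\nu$$

has norm at most 1. Let $s=K\alpha$ and $b$ solve $(\mathrm P_i)$ on $X$.

*Step 1: a comparison measure on $X$.* Lemma 6 applies to $\Sigma_\pm$ with $n=\lfloor\delta^{-3}\rfloor$, because $h=\delta^{7d+8}$. It yields measures $\tilde\nu_\pm$, from which we form $\tilde\nu$ in the same way as $\nu$.

Let $\|v\|_K\le1$ and $x\in B_A$. By (5) and Cauchy's estimates for $v(tx)$ on $|t|\le2$, the Taylor polynomial of $v$ of degree $n$ has error at most $e^{4A^2}2^{-n}$ at $x$. Since $|\nu-\tilde\nu|\le1$, this gives

$$\|K(\nu-\tilde\nu)\|_K\le e^{4A^2}2^{-n}\le\delta^m.$$

*Step 2: the solution is close to $K\nu$.* Let $e:=f-s-b$. From (7) and $|g|\le1$ we get $\int(e-\eta g)\,d\alpha\ge0$. From $|e|\le\eta$ on $X$ and the flatness of $g$ we get $\int(e-\eta g)\,d\tilde\nu\le(C\delta)^m$.

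The function $e-\eta g$ equals $K(\nu-\alpha)$ up to a constant. For $i=0$ the constant is zero, and for $i=1$ both $\alpha$ and $\tilde\nu$ have total mass zero. Subtracting the two inequalities thus gives

$$\big(K(\nu-\alpha),K(\tilde\nu-\alpha)\big)_K\le(C\delta)^m.$$

By step 1, the number $w:=\|K(\nu-\alpha)\|_K$ satisfies $w^2-\delta^mw\le(C\delta)^m$. Hence

$$\|K(\nu-\alpha)\|_K\le\delta^m+(C\delta)^{m/2}\le\delta^{m/3}.\tag{13}$$

*Step 3: this accuracy needs many nodes.* Suppose that $\alpha$ has fewer than $ML^{d-1}$ atoms, with $L,M\in\mathbb N$. Introduce the coordinates

$$t_j:=\frac{2\sqrt d\,x_j}{\rho}\quad(j<d),\qquad t_d:=\frac{|x|^2-\rho^2}{\rho\delta}.$$

There is a nonzero real polynomial $Q(t)$, of degree less than $L$ in each of $t_1,\dots,t_{d-1}$ and less than $M$ in $t_d$, such that $p(x):=Q(t(x))$ vanishes at all atoms. Normalize its largest coefficient to modulus 1. Expansion in Legendre polynomials shows that $\int_{[-1,1]^d}Q^2\ge c^{L+M}$.

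The branch $x_d>0$ of the inverse coordinate map sends $[-1,1]^d$ into $\Sigma_+$ with Jacobian at least $c\delta$. Since $\operatorname{vol}\Sigma_+\le C\delta$, we get $\int p^2\,d\nu_+\ge c^{L+M}$.

We test (13) with

$$v(x):=e^{-|x|^2/2}\big(|x|^2-\rho^2/4\big)\,p(x)^2.$$

This function vanishes at the atoms of $\alpha$, is at least $cp^2$ on $\Sigma_+$, and is nonpositive on $\Sigma_-$. So $\int v\,d(\nu-\alpha)\ge c^{L+M}$. Its polynomial factor has degree at most $C(L+M)$, and the moduli of its coefficients sum to at most $C^{L+M}\delta^{-2M}$. By (4),

$$\|v\|_K\le(L+M)^{C(L+M)}\delta^{-2M}.$$

With a constant $C_1=C_1(\Omega)$ we obtain

$$1\le(L+M)^{C_1(L+M)}\,\delta^{m/3-2M}.\tag{14}$$

Now choose

$$\ell:=\frac{\log(1/\delta)}{\log\big(m\log(1/\delta)\big)}\ge\frac12,\qquad M:=\lceil\epsilon m\rceil,\qquad L:=\lceil\epsilon m\ell\rceil,$$

with a fixed $\epsilon>0$ such that $(4+6C_1)\epsilon<1/3$. For $m\ge2/\epsilon$ we have $M\le2\epsilon m$ and $L+M\le6\epsilon m\ell\le m\log(1/\delta)$. Hence $(L+M)^{L+M}\le\delta^{-6\epsilon m}$, and the right-hand side of (14) is less than 1. This contradiction shows that $\alpha$ has at least $ML^{d-1}\ge\epsilon^dm^d\ell^{d-1}$ atoms, which is the assertion. □

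We can now prove the law (2).

**Theorem 6.** Let $X$ consist of $N$ independent points whose common density lies between $1/\Lambda$ and $\Lambda$ on $\Omega$ and vanishes elsewhere. For $i=0,1$, $\eta\le\eta_0$ and $k_i^{2dq}\le N\le\exp(k_i^2)$ we have

$$c\,k_i^d\Big(\frac{\log N}{\log k_i}\Big)^{d-1}\le\sup_{\|f\|_K\le1}\mathbb E\operatorname{sv}_i(f,X,\eta)\le C\,k_i^d\Big(\frac{\log N}{\log k_i}\Big)^{d-1}.$$

For larger $N$ the same holds with $\log\log N$ in place of $\log k_i$ on the left. Here $c$, $C$ and $\eta_0$ depend only on $\Omega$ and $\Lambda$.

*Proof.* The upper bound follows from theorem 2, since the exceptional event contributes at most $1/N$.

For the lower bound let $h:=N^{-1/(2d)}\le k_i^{-q}$. Cover $B_{2a}$ by at most $C\sqrt N$ balls of radius $h/2$ centered in it. The probability that one of them contains no data site is at most $C\sqrt Ne^{-c\sqrt N}\le1/2$. Now apply theorem 5, whose function $f$ does not depend on $X$. The denominator there is at most $3\log k_i$ if $N\le\exp(k_i^2)$, and at most $2\log\log N$ otherwise. □

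By theorem 3, the functions that force the order $\eta^{-4}$ have to vary with $\eta$.

## 7. Free knots

In [12] the ideal, but nonlinear, alternative to quadratic programming is Chebyshev approximation with free knots. Let $n^*(\eta)$ be the least $n$ such that every $f$ with $\|f\|_K\le1$ can be approximated within $\eta$ on $\Omega$ by a combination of $n$ translates of $K$ with arbitrary centers. We determine it for comparison, using the classical flat limit and a rank argument of Prony type.

**Theorem 7.** We have $c\,k_1^d\le n^*(\eta)\le C\,k_1^d$, whether or not an offset is allowed.

*Proof.* Truncating the series (4) to $|\gamma|<n$ causes an error of at most $(\sum_{j\ge n}A^{2j}/j!)^{1/2}$ on $\Omega$. This is below $\eta/2$ for $n=\lceil Ck_1\rceil$. In the truncated series, replace each $x^\gamma$ by $\prod_j\big((e^{\epsilon x_j}-1)/\epsilon\big)^{\gamma_j}$ with small $\epsilon$. The result is a combination of the $n^d$ translates centered in $\epsilon\{0,\dots,n-1\}^d$, and its error is below $\eta$.

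For the lower bound let $n$ be even, and put

$$\sigma:=\frac a{2\sqrt d\,n},\qquad G:=\sigma\{0,\dots,n-1\}^d,\qquad f:=n^{-d}\sum_{y\in G,\ y_1\ge\sigma n/2}K(\cdot,y).$$

For a function $\phi$ on $\Omega$ let $\phi^\circ(x):=\phi(x+\sigma ne_1/2)-\phi(x)$, and form the matrix

$$H(\phi):=\big(e^{|x+x'|^2/2}\phi^\circ(x+x')\big)_{x,x'\in G}.$$

It vanishes for constants and has rank at most 2 for a translate of $K$.

Since $f^\circ=n^{-d}\sum_{y\in G}\pm K(\cdot,y)$, we have $H(f)=VWV^{\mathrm T}$, where $V=(e^{x\cdot y})_{x,y\in G}$ and $W$ is diagonal with entries of modulus at least $cn^{-d}$. The matrix $V$ is a tensor power of a Vandermonde matrix whose nodes lie in $[1,2]$ and are at least $\sigma^2$ apart. Lagrange's formula gives $\|V^{-1}\|\le n^{Cn}$, so the least singular value of $H(f)$ is at least $n^{-Cn}$.

If $s$ has fewer than $n^d/2$ terms, then $H(s+b)$ is singular. Hence $\max_\Omega|f-s-b|\ge n^{-Cn}$, and this exceeds $\eta$ for $n\le ck_1$. □

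In one variable, problem $(\mathrm P_1)$ therefore never exceeds the worst-case complexity of free knots by more than a constant factor, whatever the data sites are. Problem $(\mathrm P_0)$ can exceed it exponentially in every dimension.

## 8. Examples

**Example.** For $d\ge2$ some assumption on $X$ is necessary. Let $f=K(\cdot,0)$ and let $X$ be a regular $N$-gon centered at the origin. For small $\eta$, symmetry and uniqueness force all coefficients in $(\mathrm P_0)$ to be equal and nonzero, so $\operatorname{sv}_0=N$. But such behavior is unstable. If the points of any set are moved independently and uniformly within cubes of side $N^{-p}$, the result is scattered with $\Lambda=N^{pd}$. For fixed $\eta$ and $p$, theorem 2 then leaves only $O(\log^{d-1}N)$ support vectors.

**Example.** The greedy algorithm of [12] solves $(\mathrm P_0)$ on varying subsets of $X$ and stores only the active points. The proof of theorem 2 counts all active points, for all subsets at once. It thus bounds the memory of this algorithm throughout its run, in whatever order the samples are presented. Since the bound is uniform in $\eta$, it also covers the unrestricted problem of [12] whenever the optimal tolerance lies in $(0,\eta_0]$.

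**Example.** In the setting of theorem 6, let $s_N$ solve $(\mathrm P_0)$ on the first $N$ of $N+1$ points. By (7) and uniqueness, $x_{N+1}$ is a support vector for the full set exactly if $|f-s_N|(x_{N+1})>\eta$. The leave-one-out argument [18] gives

$$\mathbb P\big(|f-s_N|(x_{N+1})>\eta\big)=\frac{\mathbb E\operatorname{sv}_0(f,\{x_1,\dots,x_{N+1}\},\eta)}{N+1}.$$

In the range of theorem 6, the worst-case probability that the reconstruction violates its tolerance at a new point thus has the exact order

$$\frac1{\eta^4N}\Big(\frac{\log N}{\log(1/\eta)}\Big)^{d-1}.$$
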